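# Iterative Solution of Linear Programs with a Vanishing Perturbation and an Arbitrary Order of Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian's successive over-relaxation (SOR) method solves a linear program through the dual of a quadratic perturbation, provided that the perturbation parameter lies below an unknown threshold. We use a new parameter $\varepsilon_k$ in each sweep. The primal iterates then converge to the least-norm solution, for every solvable linear program and every starting point, if and only if $\varepsilon_k\to0$, $\sum\varepsilon_k=\infty$ and $\varepsilon_{k+1}/\varepsilon_k\to1$. No constraint qualification is needed. A sweep may be any finite sequence of row updates that contains every row, with relaxation factors in a fixed compact subinterval of $(0,2)$.

The proof rests on a bound for the length of the dual path, with a constant depending only on the matrix and that interval. For a fixed parameter and feasible constraints, this bound also gives dual convergence in arbitrary order and a sharp $O(1/k)$ primal error estimate in terms of the initial dual distance.

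**Key Words:** Linear program, quadratic program, least-norm solution, SOR methods, Hildreth's method, free steering.

## 1. Introduction

The subject of this paper is the solution by relaxation methods of the linear program

$$\text{Minimize } p^Tx\quad\text{subject to } Ax\ge b, \tag{1}$$

where the real $m\times n$ matrix $A$ has no zero row. Mangasarian (Ref. 1) proposed applying projected SOR to the dual of

$$\text{Minimize } \frac{\varepsilon}{2}x^Tx+p^Tx\quad\text{subject to } Ax\ge b. \tag{2}$$

The resulting iteration is a relaxed form of Hildreth's method (Ref. 2). If (1) is solvable, the solution $x(\varepsilon)$ of (2) is the least-norm solution $\bar x$ of (1) for all $\varepsilon$ up to a threshold $\bar\varepsilon>0$ (Ref. 3). The main theorem of Ref. 1, its Theorem 3.3, states that the dual iterates are bounded and that their accumulation points yield $\bar x$. It assumes the Slater condition, forward or backward sweeps through the rows, and a fixed $\varepsilon\le\bar\varepsilon$.

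The Slater condition has since been removed. Luo and Tseng (Refs. 4-5) and De Pierro and Iusem (Refs. 6-7) established convergence of the iterates, and a linear rate, without it.

The order of the rows has been freed only in part. Primal convergence is known for unrestricted orders (Refs. 8-9), but the deterministic results on the dual iterates known to us require an almost cyclic or greedy order. Global rate estimates involve the radius of a dual level set (Ref. 10) or an error-bound constant that depends on the data (Ref. 11). For box-constrained quadratics, Gladin and Ibodova (Ref. 12) sharpen the latter estimates and show that the Hessian alone does not give a global contraction factor.

The third assumption is hard to meet because $\bar\varepsilon$ is not known in advance. Its exact value for a polytope involves $\bar x$ and the vertices (Ref. 13). Lucidi (Ref. 14) gave a criterion for checking whether a solution of (2) solves (1). Mangasarian and De Leone (Ref. 15) solve a sequence of problems (2), each to a prescribed accuracy.

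We make just one sweep for each parameter $\varepsilon_k$, with no accuracy test. A sweep may have any length and order as long as it uses every row, and the relaxation factors stay away from $0$ and $2$. Our main result (Theorems 3.3 and 3.4) is that the primal iterates converge to $\bar x$, for all solvable programs and all starting points, exactly when

$$\varepsilon_k\to0,\qquad \sum_k\varepsilon_k=\infty,\qquad \frac{\varepsilon_{k+1}}{\varepsilon_k}\to1. \tag{3}$$

If the parameters also have bounded variation, the dual iterates converge to a solution of the dual linear program. Thus the choice $\varepsilon_k=1/k$, for example, removes all three assumptions.

Conditions (3) are familiar as sufficient conditions for Halpern's iteration of a nonexpansive map (Ref. 16). Slowly vanishing perturbations have also been studied for proximal and gradient methods (Refs. 17-18). The closest characterization we know is Chizat's, for concave annealing schedules in Sinkhorn's algorithm (Ref. 19). These results do not cover SOR sweeps, which need not be nonexpansive.

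Our main tool is a bound on the length of the dual path (Theorem 2.1). For $b=0$ it is essentially the theorem of Güntürk and Thao (Ref. 20) on products of relaxed projections. The new point is that $b$ is arbitrary and $\varepsilon$ may vary, while the constant remains independent of $b$, $p$ and the order. We make no attempt to obtain a small constant.

Section 2 proves the length bound and treats the quadratic program. Section 3 treats the linear program, and Section 4 adds equality constraints. Section 5 gives examples proving necessity and sharpness.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $u_+$ is the componentwise positive part of $u$. Row $i$ of $A$ is $a_i^T$. We assume $\|a_i\|=1$, since scaling a constraint only rescales its multiplier. For an index set $J$, the corresponding submatrix is $A_J$, its row space is $S_J$, and $\Pi_J$ is the orthogonal projector onto $S_J$. Let $H\ge1$ be the largest norm of the pseudoinverse of any $A_J$, so that $\|\Pi_Jw\|\le H\|A_Jw\|$.

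A number $\eta\in(0,1]$ is fixed throughout. A *constant* is a positive number that depends **only on $A$ and $\eta$**, and $C$ denotes a constant that may change from line to line. Factors hidden in $O(\cdot)$ may depend on the data and on the run.

## 2. Solution of the Quadratic Program in Arbitrary Order

Assume in this section that $Ax\ge b$ is feasible. The dual of (2) is equivalent to minimizing $\frac12\|A^Tu-p\|^2-\varepsilon b^Tu$ over $u\ge0$. Its solution set is nonempty and equals

$$U(\varepsilon)=\{u\ge0:\ A^Tu=p+\varepsilon x(\varepsilon),\ u^T(Ax(\varepsilon)-b)=0\}.$$

When (1) is solvable, the solution set of its dual is

$$\bar U=\{u\ge0:\ A^Tu=p,\ u^T(A\bar x-b)=0\}. \tag{4}$$

A *step* on row $i$, with parameter $\varepsilon>0$ and relaxation factor $\omega\in[\eta,2-\eta]$, is the update

$$u_i\leftarrow(u_i-\omega g)_+,\qquad g=a_i^T(A^Tu-p)-\varepsilon b_i. \tag{5}$$

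The step is *clipped* if $u_i-\omega g<0$. In every case the change in $u_i$ has the form $d=-\lambda g$ with $0\le\lambda\le2-\eta$. We call $|d|$ the length of the step. A *sweep* is a finite sequence of steps with a common parameter in which every row occurs at least once. The relaxation factor may vary from step to step.

**Algorithm 2.1** Take $u^0\ge0$ and positive numbers $\varepsilon_1,\varepsilon_2,\dots$. For $k\ge1$, obtain $u^k$ from $u^{k-1}$ by any sweep with parameter $\varepsilon_k$, and set

$$x^k=(A^Tu^k-p)/\varepsilon_k.$$

Algorithm 3.1 of Ref. 1 is the case of fixed $\varepsilon$ and $\omega$ with forward or backward sweeps. Any order that uses each row infinitely often can be cut into sweeps. We write $\ell_k$ for the total length of the steps in sweep $k$, and put

$$\theta_1=0,\qquad \theta_k=|\varepsilon_{k-1}/\varepsilon_k-1|\quad(k\ge2).$$

The first two lemmas are essentially known. The first is a case of the theorem in Ref. 20, expressed through a norm as in Ref. 21. The boundedness in the second goes back to Refs. 22-23. We prove both in the form needed here.

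**Lemma 2.1** There are a constant $\Gamma\ge1$ and a norm $N$ such that $\|w\|\le N(w)\le\Gamma\|w\|$ and

$$N\big(w-\lambda(a_i^Tw)a_i\big)\le N(w)-\lambda|a_i^Tw| \tag{6}$$

for all $w$, all $i$ and all $\lambda\in[0,2-\eta]$.

**Proof** Consider finite sequences of the maps $w\mapsto w-(2-\eta)(a_i^Tw)a_i$. A move of length $d$ lowers $\|w\|^2$ by at least $\eta d^2/2$. We show by induction on $j$ that a sequence using at most $j$ distinct rows, started at $w_0$, has total length at most $C_j\|w_0\|$. Take $C_0=0$.

Let the sequence use a set $J$ of $j$ rows. We may assume $w_0\in S_J$. Cut the sequence into successive shortest blocks containing all rows of $J$, and a remainder. A block or remainder starting at $w$ has length at most $(C_{j-1}+2)\|w\|$.

Let $\Delta$ be the longest move in a block starting at $w$. If $I$ is the set of rows used in the block before the first use of row $i$, the displacement up to that time is at most $2\|\Pi_Iw\|$. Hence

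$$|a_i^Tw|\le\Delta+2H\|A_Iw\|.$$

Taking the rows in order of first use gives $\|w\|\le H\|A_Jw\|\le C\Delta$. Each block therefore contracts the norm by a constant factor less than one. Summing a geometric series completes the induction.

Let $N(w)$ be $\|w\|$ plus the supremum of the lengths of all sequences started at $w$. Each such length is a seminorm in $w$, so $N$ is a norm with the stated bounds. Inequality (6) holds at $\lambda=2-\eta$ by construction and at $\lambda=0$ trivially. Convexity gives the intermediate values. ∎

**Lemma 2.2** Let a point $w$ start at $w_0$ and undergo finitely many moves of two kinds:

- steps $w\mapsto w-\lambda ga_i$, where $g=a_i^Tw-c$, $0\le\lambda\le2-\eta$ and $|c|\le\beta$;
- jumps $w\mapsto w+e$.

Here $i,\lambda,c,e$ may vary. Let $E$ be $\|w_0\|$ plus the sum of the norms of the jumps. Let the *comparison point* $v$ start at $w_0$ and undergo the same moves with every $c$ replaced by $0$. Then at all times

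$$\|w-v\|\le\Gamma\beta,\qquad \|w\|\le E+\Gamma\beta.$$

The steps of $v$ have total length at most $\Gamma E$. The steps of $w$ with $|g|>4\Gamma\beta$ have total length at most $2\Gamma E$.

**Proof** Number the steps and put $P_\tau=I-\lambda_\tau a_{i_\tau}a_{i_\tau}^T$. After $t$ steps,

$$w-v=\sum_{\tau\le t}\lambda_\tau c_\tau P_t\cdots P_{\tau+1}a_{i_\tau}.$$

For a unit vector $z$, applying (6) to $P_t,\dots,P_1$ in turn gives

$$z^T(w-v)\le\beta\sum_{\tau\le t}\lambda_\tau|a_{i_\tau}^TP_{\tau+1}\cdots P_tz|\le\beta N(z)\le\Gamma\beta.$$

Since $\|v\|\le E$, both displayed bounds follow. Summing (6) along the path of $v$ bounds the length of its steps by $\Gamma E$. Finally, $|g-a_i^Tv|\le2\Gamma\beta$, so $|g|>4\Gamma\beta$ implies $|g|\le2|a_i^Tv|$. ∎

A *circuit* is a unit vector $h$ of minimal support with $A^Th=0$. Its *value* is $|b^Th|$. There are finitely many circuits, so the following holds uniformly in $b$:

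$$\text{the projection of } b \text{ on a span of circuits of value at most } \beta \text{ has norm at most } C\beta. \tag{7}$$

We use three published facts.

- Every nonzero $v$ with $A^Tv=0$ is a positive combination of circuits $h$ that conform to it, meaning that $h_iv_i>0$ whenever $h_i\ne0$ (Ref. 24).
- The distance to a nonempty polyhedron is at most a fixed multiple of the violation of its defining constraints (Ref. 25).
- For fixed $\varepsilon$, forward sweeps with $\omega=1$ converge to a point of $U(\varepsilon)$ from any nonnegative start (Ref. 4).

**Theorem 2.1** Let (1) be solvable. Apply any finite sequence of steps (5) to $u^0\ge0$, with arbitrary rows and arbitrary positive parameters. Let $V$ be the first parameter plus the sum of the absolute changes of the parameter. Then the total length of the steps is at most

$$C\big(\operatorname{dist}(u^0,\bar U)+V\|b\|\big).$$

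**Proof** Write $y=A^Tu-p$. Its initial value satisfies $\|y^0\|\le\|A\|\operatorname{dist}(u^0,\bar U)$. If $b=0$, Lemma 2.1 gives the result. Otherwise, rescale $b$ and the parameters inversely so that $\|b\|=1$.

Regard the process as a sequence of events, each being a step or a change of $\varepsilon$. Let $u^{\rm f}$ be the final point, and put

$$D=\operatorname{dist}(u^0,\bar U)+\operatorname{dist}(u^{\rm f},\bar U)+V.$$

Let $\Lambda(r)$ be the total length of the steps with $|g|>r\varepsilon$, where $\varepsilon$ is the parameter of the step. We first prove $\Lambda(0)\le CD$ by lowering $r$ in a bounded number of stages.

*(i) The top level.* Let $\zeta$ start at $0$ and move to $\zeta-\lambda(a_i^T\zeta-b_i)a_i$ at each step, with the $i$ and $\lambda$ of that step. By Lemma 2.2, $\|\zeta\|\le\Gamma$. The point $v=y-\varepsilon\zeta$ undergoes steps with $c=0$ and jumps of total norm at most $\Gamma V$. Also $|g-a_i^Tv|\le2\Gamma\varepsilon$. With $r_0=4\Gamma$, it follows that

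$$\Lambda(r_0)\le2\Gamma(\|y^0\|+\Gamma V)\le CD. \tag{8}$$

*(ii) Division into runs.* Fix $r\in(0,r_0]$. Call a step *large* if $|g|>r\varepsilon$ and *small* otherwise. Give a large step weight $|d|$, a small step weight $0$, and a change from $\varepsilon$ to $\varepsilon'$ weight $2r_0|\varepsilon'-\varepsilon|$.

Starting at the first event, let $\varepsilon_*$ be the current parameter and put $\rho=r\varepsilon_*$. Take the longest string of consecutive events, possibly empty, of total weight at most $\rho$. Call it a *run*. Skip the next event and repeat, with new values of $\varepsilon_*$ and $\rho$.

Skipped events have positive weight, so every small step belongs to a run. A run together with the skipped event after it has weight greater than $\rho$. The last run has $\rho\le r_0V$. Hence

$$\sum_{\rm runs}\rho\le\Lambda(r)+3r_0V. \tag{9}$$

Within a run, $|\varepsilon-\varepsilon_*|\le\rho/(2r_0)\le\min\{\varepsilon_*/2,\rho\}$.

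*(iii) The rows of a run are nearly consistent.* Fix a run containing a small step. Let $y_*$ be its initial value of $y$, and let $J$ be the set of rows of its small steps. Put $G_i=a_i^Ty_*-\varepsilon_*b_i$.

Consider the first small step of the run on a row $j$. Suppose that $|G_i|\le B$ for the rows of all earlier small steps of the run, with $B=0$ if there are none. Apply Lemma 2.2 to $y-y_*$, treating large steps as jumps. The earlier small steps have

$$c=-G_i+(\varepsilon-\varepsilon_*)b_i,\qquad |c|\le B+\rho.$$

Thus $\|y-y_*\|\le\rho+\Gamma(B+\rho)$ just before the step on row $j$. That step has $|g|\le2\rho$, so

$$|G_j|\le4\rho+\Gamma(B+\rho).$$

At most $m$ repetitions of this argument give a constant $\kappa\ge1$ such that

$$\|A_Jy_*-\varepsilon_*b_J\|\le\kappa\rho. \tag{10}$$

Let $W$ be the span of all circuits of value at most $\kappa r$. Let $\beta(r)$ be the largest such value, or $0$ if there is none, and let $b'$ be the projection of $b$ on $W$. These objects do not depend on the run. By (7),

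$$\|b'\|\le C\beta(r)\le Cr.$$

By (10), every circuit supported in $J$ has value at most $\kappa r$. Therefore $(b-b')_J$ is orthogonal to the null space of $A_J^T$, and

$$b_J=A_Jx^\circ+b'_J\quad\text{for some }x^\circ\in S_J\text{ with }\|x^\circ\|\le H.$$

During the run put $w=\Pi_Jy-\varepsilon x^\circ$. By (10), initially $\|w\|\le C\rho$. In a small step,

$$w\leftarrow w+da_i,\qquad g=a_i^Tw-\varepsilon b'_i. \tag{11}$$

The other events of the run are jumps of $w$, of total norm at most $H\rho$. Apply Lemma 2.2 with $\beta=2\varepsilon_*\|b'\|$. It shows that $\|w\|\le C\rho$ throughout the run, and that the small steps with $|g|>16\Gamma\|b'\|\varepsilon$ have total length at most $C\rho$. Summing by (9), we obtain a constant $\kappa'\ge1$ with

$$\Lambda(\kappa'\beta(r))\le C(\Lambda(r)+D). \tag{12}$$

*(iv) Halving the level.* Within a run put $\varphi=\|w\|^2/(2\varepsilon)$. By (11) and $d=-\lambda g$, a small step satisfies

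$$\frac\eta2\,\frac{|d|\,|g|}{\varepsilon}\le\varphi_{\rm before}-\varphi_{\rm after}+db'_i. \tag{13}$$

Initially $\varphi\le Cr\rho$. Since $\|w\|\le Cr\varepsilon_*$, $\varepsilon\ge\varepsilon_*/2$ and $r\le r_0$, any other event of the run changes $\varphi$ by at most $Cr$ times its weight. Summing (13) over all runs therefore gives

$$\frac{\eta r}{4}\big(\Lambda(r/2)-\Lambda(r)\big)\le Cr\sum_{\rm runs}\rho+b'^T(u^{\rm f}-u^0)+\|b'\|\Lambda(r). \tag{14}$$

The function $u\mapsto b'^Tu$ takes a single value on $\bar U$. Indeed, let $u,u'\in\bar U$, and let a circuit $h$ conform to $u'-u$. Both $u+th$ and $u'-th$ are dual feasible for small $t>0$, so optimality forces $b^Th=0$. Hence $u'-u\in W$, and

$$b'^T(u'-u)=b^T(u'-u)=0.$$

It follows that $b'^T(u^{\rm f}-u^0)\le\|b'\|D\le CrD$. Now (9) and (14) yield

$$\Lambda(r/2)\le C(\Lambda(r)+D). \tag{15}$$

*(v) Descent through the levels.* If $\beta(r)=0$, then (12) bounds $\Lambda(0)$. Otherwise use (12) to pass from $r$ to $\min\{r,\kappa'\beta(r)\}$, and then apply (15) exactly $\lfloor\log_2(\kappa\kappa')\rfloor+1$ times. The resulting level $r'$ satisfies

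$$\beta(r')\le\kappa r'<\beta(r),\qquad \Lambda(r')\le C(\Lambda(r)+D).$$

This can be repeated at most as many times as there are circuits. Starting from (8), we conclude that $\Lambda(0)\le CD$.

*(vi) The final point.* Extend the given sequence by forward sweeps with $\omega=1$ and a parameter $\varepsilon'$ smaller than both $\bar\varepsilon$ and the last parameter used. This at most doubles $V$. The sweeps converge to a point of $U(\varepsilon')$, which violates the constraints in (4) by $\varepsilon'\|\bar x\|$. For small $\varepsilon'$ and sufficiently many sweeps, the new final point is therefore within $V$ of $\bar U$. Applying (v) to the extended sequence proves the theorem. ∎

To turn length into accuracy, define the residual $r^k$ by

$$r^k_i=\begin{cases}a_i^Tx^k-b_i&\text{if }u^k_i>0,\\ \min\{0,\,a_i^Tx^k-b_i\}&\text{if }u^k_i=0,\end{cases}\qquad R_k=\|r^k\|.$$

During sweep $k$ we follow the point $x=(A^Tu-p)/\varepsilon_k$. A step moves it by $-\lambda(a_i^Tx-b_i)a_i$. Let $\hat x^k$ be its starting position, so that $\hat x^k=(\varepsilon_{k-1}/\varepsilon_k)x^{k-1}$ for $k\ge2$. Let $\Delta_k$ be the diameter of the set of its positions in the sweep, including $\hat x^k$.

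**Lemma 2.3** (a) For every $k\ge1$,

$$\|x^k-x(\varepsilon_k)\|\le HR_k,\qquad R_k\le C\Delta_k\le C\ell_k/\varepsilon_k. \tag{16}$$

(b) There is a constant $q<1$ with the following property. Put $x^*=x(\varepsilon_k)$ and $s=Ax^*-b$. Suppose that $u_i^{k-1}=0$ and $\|\hat x^k-x^*\|<s_i$ whenever $s_i>0$. Then

$$N(x^k-x^*)\le qN(\hat x^k-x^*),\qquad \ell_k\le\varepsilon_kN(\hat x^k-x^*).$$

**Proof** (a) We recall why the solution of (2) is $H$-Lipschitz in a feasible right-hand side (compare Ref. 26). At each point of a segment of such right-hand sides, some multiplier is supported on a set $J$ of independent rows. The solution is then the projection of $-p/\varepsilon$ on $\{x:A_Jx=b_J\}$, which is affine and $H$-Lipschitz in $b$. A given $J$ satisfies the optimality conditions on a closed subinterval, and finitely many such intervals cover the segment. This proves the Lipschitz property.

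The pair $(x^k,u^k)$ satisfies the optimality conditions of (2) with parameter $\varepsilon_k$ and right-hand side $b+r^k$. The first inequality follows.

Now consider the last step on row $i$ in sweep $k$. If it is not clipped, then $|a_i^Tx-b_i|\le\Delta_k/\eta$ just before it, so

$$|a_i^Tx^k-b_i|\le(1+1/\eta)\Delta_k.$$

If it is clipped, then $u_i^k=0$ and the slack just before it is positive, so $|r_i^k|\le\Delta_k$. Since $\Delta_k\le\ell_k/\varepsilon_k$, this proves (16).

(b) Steps on rows with $s_i=0$ act on $x-x^*$ as in (6) and do not increase its Euclidean norm. The other rows therefore keep a positive slack and a zero multiplier. With $\mu=\ell_k/\varepsilon_k$, inequalities (6) and (16) give

$$N(x^k-x^*)\le N(\hat x^k-x^*)-\mu,\qquad N(x^k-x^*)\le C\mu.$$

Both assertions follow, with $q=C/(1+C)$. ∎

The next lemma shows that a small residual stays small while the parameter varies slowly.

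**Lemma 2.4** There are constants $\bar\theta$ and $C$ with the following property. Let $j\le k$, $\delta>0$ and $R_j\le\delta$. Suppose that

$$\theta_l\le\bar\theta,\qquad \theta_l\|x(\varepsilon_{l-1})\|\le\delta\qquad(j<l\le k).$$

Then $R_k\le C\delta$.

**Proof** Before sweep $l$, the point $x$ jumps from $x^{l-1}$ to $\hat x^l$. We first find a constant $C_1\ge1$ for which the following holds. If $\rho>0$, $R_\sigma\le\rho$, and the jumps before sweeps $\sigma+1,\dots,\sigma+t$ have total norm at most $\rho$, then

$$\max_{\sigma<l\le\sigma+t}R_l\le C_1\rho,\qquad \min_{\sigma<l\le\sigma+t}R_l\le C_1(\rho/t+\beta). \tag{17}$$

Here $\beta$ is the largest circuit value not exceeding $C_1\rho$, or $0$ if there is none.

Put $s=Ax^\sigma-b$ and $M=\Gamma+2$. Choose $L\in\{\rho,M\rho,\dots,M^m\rho\}$ so that no $|s_i|$ lies in $(L,ML]$, and let $J=\{i:|s_i|\le L\}$. Since $R_\sigma\le\rho$, each $i\notin J$ has $s_i>ML$ and $u_i^\sigma=0$. As long as only multipliers in $J$ have changed, Lemma 2.2 gives

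$$\|x-x^\sigma\|\le\rho+\Gamma L<ML.$$

So no other multiplier changes during these sweeps. Thus $\Delta_l\le2ML$, and (16) gives the first part of (17).

A circuit supported in $J$ has value $|s^Th|\le\sqrt m\,L$. Its value is therefore at most $\beta$, provided that $C_1\ge\sqrt m\,M^m$. Let $c$ be the projection of $b$ on the span of these circuits. Then $\|c\|\le C\beta$ by (7). Moreover, $(s+c)_J$ is the projection of $s_J$ on the range of $A_J$, so it equals $A_Jw_0$ for some $w_0$ with $\|w_0\|\le C\rho$.

For $w=x-x^\sigma+w_0$ and $i\in J$, we have $a_i^Tx-b_i=a_i^Tw-c_i$. By Lemma 2.2, the comparison point stays within $C\beta$ of $w$, and its steps have total length at most $C\rho$. In one of the $t$ sweeps their length is at most $C\rho/t$. That sweep has $\Delta_l\le C(\rho/t+\beta)$, which completes the proof of (17).

Now put

$$K=\lceil2C_1\rceil,\qquad M_1=2KC_1,\qquad \bar\theta=1/(M_1H).$$

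Since there are finitely many circuits, we can choose $L_1\in[\delta,C\delta]$ with no circuit value in $(L_1,M_1L_1]$. Take $\rho=2KL_1$. Then $C_1\rho=M_1L_1$, so $\beta\le L_1$. If $j<l\le k$ and $R_{l-1}\le C_1\rho$, the jump before sweep $l$ has norm

$$\theta_l\|x^{l-1}\|\le\delta+\bar\theta HR_{l-1}\le2L_1=\rho/K.$$

Suppose that $j\le\sigma\le k$ and $R_\sigma\le\rho$. Induction using (17) gives $R_l\le C_1\rho$ for $\sigma\le l\le\min\{\sigma+K,k\}$. If $\sigma+K\le k$, it also gives an $l\in(\sigma,\sigma+K]$ with

$$R_l\le C_1(\rho/K+L_1)\le\rho.$$

Start with $\sigma=j$ and repeat. We obtain $R_k\le C_1\rho\le C\delta$. ∎

**Theorem 2.2** Let $Ax\ge b$ be feasible, let $p$ be arbitrary, and let $\varepsilon_k=\varepsilon$ for all $k$. Put $D=\operatorname{dist}(u^0,U(\varepsilon))$. Then $u^k$ converges to some $u^*\in U(\varepsilon)$, and

$$\sum_{k\ge1}\ell_k\le CD,\qquad \|x^k-x(\varepsilon)\|\le\frac{CD}{\varepsilon k}\quad(k\ge1). \tag{18}$$

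Moreover, $\|x^k-x(\varepsilon)\|+\|u^k-u^*\|=O(q^k)$.

**Proof** If $D=0$, no step changes $u$. Assume $D>0$, and put $s=Ax(\varepsilon)-b$ and $\tilde p=p+\varepsilon x(\varepsilon)$. Replacing $(p,b)$ by $(\tilde p,-s)$ leaves (5) unchanged. The linear program with these data has the solution $0$ and the dual solution set $U(\varepsilon)$. The same is true if $s$ is replaced by any nonnegative vector with the same support.

Let $M=2\sqrt m+\Gamma+1/\eta$. Choose $L\in\{D,MD,\dots,M^mD\}$ so that no $\varepsilon s_i$ lies in $(L,ML]$. Call row $i$ *far* if $\varepsilon s_i>ML$. The initial far multipliers are each at most $D$ and have sum at most $\sqrt mD$. The vector $y=A^Tu-\tilde p$ initially has norm at most $\sqrt mD$.

As long as no far multiplier has increased, Lemma 2.2, with the far steps as jumps, gives $\|y\|\le(2\sqrt m+\Gamma)L$. A step on a far row then has $g\ge L/\eta$ and sets its multiplier to zero. By induction this happens at every far step. It would still happen if $\varepsilon s_i$ were lowered to $ML$ on the far rows, so that change does not alter the path. Theorem 2.1, applied after the change, gives

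$$\sum\ell_k\le C(D+\sqrt m\,ML)\le CD.$$

By (16), some $j\le k$ has $R_j\le CD/(\varepsilon k)$. Lemma 2.4 gives $R_k\le CD/(\varepsilon k)$, and (18) follows. The sequence $u^k$ converges because it has finite length, and its limit lies in $U(\varepsilon)$ because $R_k\to0$.

For large $k$, we also have $u_i^k=0$ whenever $s_i>0$. Lemma 2.3(b) then applies to every sweep and shows that $\|x^k-x(\varepsilon)\|$ and $\ell_k$ are $O(q^k)$. ∎

**Remark 2.1** A positive definite Hessian $Q$ is reduced to the identity by the change of variable $x\mapsto Q^{1/2}x$. Theorem 2.2 therefore also strengthens Theorem 2.2 of Ref. 1, with constants that depend on $Q$ as well.

## 3. Solution of the Linear Program with a Vanishing Perturbation

We return to (1), beginning with the known exactness result, which was also used in part (vi) above.

**Theorem 3.1** (Refs. 1 and 3) If (1) is solvable, there is an $\bar\varepsilon>0$ such that $x(\varepsilon)=\bar x$ for $0<\varepsilon\le\bar\varepsilon$.

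Our first estimate holds on both sides of this threshold.

**Theorem 3.2** Let (1) be solvable, and suppose that $\theta=\max_{j\le k}\theta_j\le\bar\theta$. Then Algorithm 2.1 satisfies

$$\|x^k-x(\varepsilon_k)\|\le HR_k\le C\left(\frac{\operatorname{dist}(u^0,\bar U)+\varepsilon_1\|b\|}{\varepsilon_1+\dots+\varepsilon_k}+\theta\|b\|\right). \tag{19}$$

**Proof** We have $|\varepsilon_j-\varepsilon_{j-1}|=\theta_j\varepsilon_j$ for $j\ge2$. By (16) and Theorem 2.1,

$$\sum_{j\le k}\varepsilon_jR_j\le C\Big(\operatorname{dist}(u^0,\bar U)+\varepsilon_1\|b\|+\theta\|b\|\sum_{j\le k}\varepsilon_j\Big).$$

Hence some $R_j$ with $j\le k$ is at most a constant times the expression in parentheses in (19).

Since $p=A^Tu$ for some $u\ge0$, the point $0$ solves (2) when the right-hand side is $0$. The Lipschitz property in the proof of Lemma 2.3 therefore gives

$$\|x(\varepsilon)\|\le H\|b\|\qquad(\varepsilon>0). \tag{20}$$

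Thus $\theta_l\|x(\varepsilon_{l-1})\|\le H\theta\|b\|$ for $j<l\le k$, and Lemma 2.4 gives (19). ∎

We can now prove the main convergence theorem.

**Theorem 3.3** Let (1) be solvable and let the parameters satisfy (3). For every $u^0\ge0$ and every choice of sweeps in Algorithm 2.1, the following hold.

(a) The sequence $x^k$ converges to $\bar x$. With the constant $q_1=(1+q)/2<1$,

$$\|x^k-\bar x\|\le\Gamma\|\bar x\|\sum_{j\le k}q_1^{k-j}\theta_j+O(q_1^k). \tag{21}$$

(b) For all large $k$, $u_i^k=0$ whenever $a_i^T\bar x>b_i$. Also $\operatorname{dist}(u^k,\bar U)=O(\varepsilon_k)$.

(c) If $\sum|\varepsilon_{k+1}-\varepsilon_k|<\infty$, in particular if the parameters are nonincreasing, then $u^k$ has finite length and converges to a point of $\bar U$.

**Proof** Since $\theta_k\to0$, Theorem 3.2 applies to the algorithm regarded as starting at $u^j$, for any large $j$. Since $\sum\varepsilon_k=\infty$, it gives

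$$\limsup_{k\to\infty}R_k\le C\|b\|\sup_{l>j}\theta_l.$$

Letting $j\to\infty$ shows that $R_k\to0$. As $\varepsilon_k\to0$, Theorem 3.1 and (16) give $x^k\to\bar x$.

If $a_i^T\bar x>b_i$, the definition of $r^k$ now forces $u_i^k=0$ for large $k$. The only remaining violation of (4) is $A^Tu^k-p=\varepsilon_kx^k$. The error bound of Ref. 25 proves (b).

We also have $\hat x^k\to\bar x$. Lemma 2.3(b) therefore applies for all large $k$, and gives

$$\begin{aligned}N(x^k-\bar x)&\le q\big((1+\theta_k)N(x^{k-1}-\bar x)+\theta_kN(\bar x)\big)\\&\le q_1N(x^{k-1}-\bar x)+\Gamma\theta_k\|\bar x\|.\end{aligned}$$

Iteration proves (21). Finally, under the assumption of (c), Theorem 2.1 gives $\sum\ell_k<\infty$. The limit of $u^k$ belongs to $\bar U$ by (b). ∎

The conditions on the parameters cannot be weakened, even for the sweeps of Ref. 1. The following converse is proved in Section 5.

**Theorem 3.4** Let $\{\varepsilon_k\}$ be any positive sequence.

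(a) Fix $\omega\in(0,2)$ and use forward sweeps. Suppose that $x^k\to\bar x$ for every $u^0\ge0$ and every program (1) with $m,n\le2$ that has a unique solution and satisfies the Slater condition. Then (3) holds.

(b) If $\sum|\varepsilon_{k+1}-\varepsilon_k|=\infty$, there are a solvable program and a sequence of forward and backward sweeps with $\omega=1$ for which $u^k$ is unbounded.

Theorem 3.2 also gives a guarantee for the last iterate in which $\bar\varepsilon$ plays no role.

**Corollary 3.1** Let (1) be solvable and scaled so that $\|p\|\le1$ and $\|b\|\le1$. Take $u^0=0$ and $\varepsilon_k=k^{-1/2}$. Then, for all $k\ge1/\bar\theta$,

$$\|(b-Ax^k)_+\|+|p^Tx^k-p^T\bar x|\le Ck^{-1/2}.$$

**Proof** A basic dual solution has norm at most $H$. Theorem 2.1 therefore gives $\operatorname{dist}(u^j,\bar U)\le C$ for every $j$. Apply Theorem 3.2 starting at $u^j$ with $j=\lfloor k/2\rfloor$. The parameters used sum to at least $\sqrt k/2$, and $\theta\le1/k$. Hence $R_k$ and $\|x^k-x(\varepsilon_k)\|$ are at most $Ck^{-1/2}$. The result follows from (20) and

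$$\|(b-Ax^k)_+\|\le R_k,\qquad 0\le p^Tx(\varepsilon_k)-p^T\bar x\le\tfrac12\varepsilon_k\|\bar x\|^2.\qquad∎$$

**Remark 3.1** For a fixed solvable program, (21) gives $\|x^k-\bar x\|=O(1/k)$ when $\varepsilon_k=k^{-\alpha}$ with $0<\alpha\le1$.

A linear rate along prescribed indices is also available without knowledge of $\bar\varepsilon$. Take $\varepsilon_k=1/j$ for $2^{j-1}\le k<2^j$. This sequence satisfies (3), and (21) gives $\|x^k-\bar x\|=O(q_1^{k/2})$ at $k=2^j-1$. Reporting the latest such iterate gives linear convergence in the total number of sweeps, with a ratio that depends only on $A$ and $\eta$.

## 4. Linear Programs with Equality Constraints

Consider now

$$\text{Minimize } p^Tx\quad\text{subject to } Ax\ge b,\quad Fx=f, \tag{22}$$

where the rows of $A$ and $F$ have unit norm. As in Algorithm 4.1 of Ref. 1, the equations receive free multipliers $v$, and $x=(A^Tu+F^Tv-p)/\varepsilon$. A step on an equation is $v_i\leftarrow v_i-\omega g$, where $g=\varepsilon(Fx-f)_i$. A sweep must use every inequality and every equation.

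**Theorem 4.1** Theorems 2.1, 2.2, 3.2 and 3.3 hold for (22) and its quadratic perturbation, under the corresponding feasibility or solvability assumption, with $(u,v)$ in place of $u$ and $(b,f)$ in place of $b$. The constants depend only on $A$, $F$ and $\eta$. Neither the Slater condition nor independence of the rows of $F$ is required.

**Proof** Split each equation into two opposite inequalities with multipliers $v_i^+$ and $v_i^-$, initially $(v_i^0)_+$ and $(-v_i^0)_+$. This does not increase the initial distance to the dual solution set.

A step on an equation with $g\le0$ is an unclipped step increasing $v_i^+$. One with $g>0$ is an unclipped step increasing $v_i^-$. We thus obtain a sequence of steps for the split problem, with $v=v^+-v^-$ and with the same primal points and step lengths.

A sweep may now miss one member of a pair. The requirement that every row occur was used only to prove $R_k\le C\Delta_k$ in Lemma 2.3. For an unclipped step, that proof bounds the absolute slack, which is the same for both members of the pair. All the proofs therefore apply. Dual solutions of the split problem give dual solutions of the original problem through $v=v^+-v^-$. ∎

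## 5. Examples

The first three examples use forward sweeps and any fixed $\omega\in(0,2)$. Each has a unique solution and satisfies the Slater condition. Taken in order, they prove Theorem 3.4(a). The fourth proves Theorem 3.4(b).

**Example 5.1 (The parameters must vanish)** Minimize $\tau x$ subject to $x\ge-1$, where $\tau>0$. Then

$$x^k=(u^k-\tau)/\varepsilon_k\ge-\tau/\varepsilon_k.$$

Convergence to $\bar x=-1$ forces $\limsup\varepsilon_k\le\tau$. Since $\tau$ is arbitrary, $\varepsilon_k\to0$.

**Example 5.2 (The ratios must tend to one)** Take

$$a_1=(1,0)^T,\quad a_2=(3/5,4/5)^T,\quad \bar x=(0,1)^T,\quad b=A\bar x,\quad p=a_1+a_2.$$

Suppose that $\varepsilon_k\to0$ and $x^k\to\bar x$. From $A^Tu^k=p+\varepsilon_kx^k$ we get $u^k\to(1,1)^T$, so eventually no step is clipped. With $T=(I-\omega a_2a_2^T)(I-\omega a_1a_1^T)$, we then have

$$x^k-\bar x=T(x^{k-1}-\bar x)+(\varepsilon_{k-1}/\varepsilon_k-1)Tx^{k-1}.$$

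Here $\|T\|\le1$, and the component of $T\bar x$ along the unit vector $(-4/5,3/5)^T$ is $3/5$. Hence, for large $k$,

$$\theta_k\le2\big(\|x^k-\bar x\|+\|x^{k-1}-\bar x\|\big). \tag{23}$$

In particular, $\theta_k\to0$.

Inequality (23) also shows that the rate $O(1/k)$ in Remark 3.1 is sharp. Furthermore, $\varepsilon_k\to0$ implies $\sum\theta_k=\infty$, because $\log(\varepsilon_{k-1}/\varepsilon_k)\le\theta_k$. So no vanishing sequence of parameters makes the whole sequence $x^k$ converge linearly in this example.

**Example 5.3 (The sum must diverge)** Minimize $Px$ subject to $x\ge1$ and $x\ge0$, in this order, with $P>0$ and $u^0=(P/2,P/2)^T$. Put $y^k=u_1^k+u_2^k-P$. As long as no step is clipped,

$$y^k=(1-\omega)^2y^{k-1}+\omega(1-\omega)\varepsilon_k,\qquad y^0=0. \tag{24}$$

This recursion does not involve $P$, and $(1-\omega)^2<1$. The unclipped steps of the first $k$ sweeps therefore have total length at most $\gamma\sum_{j\le k}\varepsilon_j$, for some $\gamma\ge1$ depending only on $\omega$. No clipping occurs in those sweeps if $P\ge2\gamma\sum_{j\le k}\varepsilon_j$.

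Suppose that $\sum\varepsilon_k<\infty$ and $\theta_k\to0$. For large $P$, (24) holds for every $k$. If $x^k\to\bar x=1$, division by $\varepsilon_k$ and passage to the limit give

$$1=(1-\omega)^2+\omega(1-\omega)=1-\omega,$$

which is impossible.

The same example shows that the order $1/k$ in (18) cannot be improved uniformly in the data. Given $k$, take all parameters equal to $1$ and $P=2\gamma k$. Then $U(1)=\{(P+1,0)^T\}$, so $D\le3\gamma k$, while (24) gives

$$x^k=\frac{1-\omega}{2-\omega}\big(1-(1-\omega)^{2k}\big)\le\frac12.$$

Thus $|x^k-x(1)|\ge D/(6\gamma k)$.

**Example 5.4 (Dual convergence needs bounded variation)** Take $p=0$, the constraints $x\ge1$ and $-x\ge-1$, the start $u^0=0$, and $\omega=1$. Sweep forward if $k=1$ or $\varepsilon_k\ge\varepsilon_{k-1}$, and backward otherwise. In each sweep, the first step raises one multiplier until $u_1-u_2=\varepsilon_k$, and the second step changes nothing. Consequently,

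$$u_1^k+u_2^k=\varepsilon_1+\sum_{j=2}^k|\varepsilon_j-\varepsilon_{j-1}|,$$

which is unbounded whenever the variation is infinite.

## References

1. Mangasarian, O. L., Iterative Solution of Linear Programs, University of Wisconsin, Computer Sciences Technical Report No. 327, 1979; SIAM Journal on Numerical Analysis, Vol. 18, pp. 606-614, 1981.

2. Hildreth, C., A Quadratic Programming Procedure, Naval Research Logistics Quarterly, Vol. 4, pp. 79-85, 1957.

3. Mangasarian, O. L. and Meyer, R. R., Nonlinear Perturbation of Linear Programs, SIAM Journal on Control and Optimization, Vol. 17, pp. 745-752, 1979.

4. Luo, Z.-Q. and Tseng, P., On the Convergence of a Matrix Splitting Algorithm for the Symmetric Monotone Linear Complementarity Problem, SIAM Journal on Control and Optimization, Vol. 29, pp. 1037-1060, 1991.

5. Luo, Z.-Q. and Tseng, P., On the Convergence of the Coordinate Descent Method for Convex Differentiable Minimization, Journal of Optimization Theory and Applications, Vol. 72, pp. 7-35, 1992.

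6. Iusem, A. N. and De Pierro, A. R., On the Convergence Properties of Hildreth's Quadratic Programming Algorithm, Mathematical Programming, Vol. 47, pp. 37-51, 1990.

7. De Pierro, A. R. and Iusem, A. N., Convergence Properties of Iterative Methods for Symmetric Positive Semidefinite Linear Complementarity Problems, Mathematics of Operations Research, Vol. 18, pp. 317-333, 1993.

8. Hundal, H. and Deutsch, F., Two Generalizations of Dykstra's Cyclic Projections Algorithm, Mathematical Programming, Vol. 77, pp. 335-355, 1997.

9. Kiwiel, K. C., Free-Steering Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints, Mathematics of Operations Research, Vol. 22, pp. 326-349, 1997.

10. Beck, A. and Tetruashvili, L., On the Convergence of Block Coordinate Descent Type Methods, SIAM Journal on Optimization, Vol. 23, pp. 2037-2060, 2013.

11. Wang, P.-W. and Lin, C.-J., Iteration Complexity of Feasible Descent Methods for Convex Optimization, Journal of Machine Learning Research, Vol. 15, pp. 1523-1548, 2014.

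12. Gladin, E. and Ibodova, E., Boundary Geometry and Global Rates of Cyclic Coordinate Descent for SVM Duals, arXiv:2609.39240, 2026.

13. González-Sanz, A. and Nutz, M., Quantitative Convergence of Quadratically Regularized Linear Programs, Applied Mathematics and Optimization, Vol. 91, 2025.

14. Lucidi, S., A New Result in the Theory and Computation of the Least-Norm Solution of a Linear Program, Journal of Optimization Theory and Applications, Vol. 55, pp. 103-117, 1987.

15. Mangasarian, O. L. and De Leone, R., Error Bounds for Strongly Convex Programs and (Super)Linearly Convergent Iterative Schemes for the Least 2-Norm Solution of Linear Programs, Applied Mathematics and Optimization, Vol. 17, pp. 1-14, 1988.

16. Xu, H.-K., Iterative Algorithms for Nonlinear Operators, Journal of the London Mathematical Society, Vol. 66, pp. 240-256, 2002.

17. Cabot, A., Proximal Point Algorithm Controlled by a Slowly Vanishing Term: Applications to Hierarchical Minimization, SIAM Journal on Optimization, Vol. 15, pp. 555-572, 2005.

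18. Garrigos, G., Rosasco, L. and Villa, S., Iterative Regularization via Dual Diagonal Descent, Journal of Mathematical Imaging and Vision, Vol. 60, pp. 189-215, 2018.

19. Chizat, L., Annealed Sinkhorn for Optimal Transport: Convergence, Regularization Path and Debiasing, arXiv:2408.11620, 2024.

20. Güntürk, C. S. and Thao, N. T., Unrestricted Iterations of Relaxed Projections in Hilbert Space: Regularity, Absolute Convergence, and Statistics of Displacements, arXiv:1901.07516, 2019.

21. Vladimirov, A., Elsner, L. and Beyn, W.-J., Stability and Paracontractivity of Discrete Linear Inclusions, Linear Algebra and Its Applications, Vol. 312, pp. 125-134, 2000.

22. Aharoni, R., Duchet, P. and Wajnryb, B., Successive Projections on Hyperplanes, Journal of Mathematical Analysis and Applications, Vol. 103, pp. 134-138, 1984.

23. Meshulam, R., On Products of Projections, Discrete Mathematics, Vol. 154, pp. 307-310, 1996.

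24. Rockafellar, R. T., The Elementary Vectors of a Subspace of $R^N$, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, pp. 104-127, 1969.

25. Hoffman, A. J., On Approximate Solutions of Systems of Linear Inequalities, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263-265, 1952.

26. Yen, N. D., Lipschitz Continuity of Solutions of Variational Inequalities with a Parametric Polyhedral Constraint, Mathematics of Operations Research, Vol. 20, pp. 695-708, 1995.
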